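\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\popcount}{\mathtt{popcnt}}
\newcommand{\isevn}{\mathrm{even}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Tight Lower Bound for Message-passing Exclusive Scans\\
  with Uniform Upward Skips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In an exclusive scan, each of $p$ processors obtains the sum, under
  an associative operator $\oplus$, of the inputs of all lower ranked
  processors. Tr\"aff recently gave two algorithms that take
  $q=\ceil{\log_2 p}$ one-ported communication rounds. As $p$
  approaches $2^q$, both need nearly $2q$ applications of $\oplus$ per
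  processor, twice as many as the inclusive scan. We prove that this
  cannot be avoided in the class of algorithms he considers: programs
  do not depend on the data, messages are single vectors formed with
  $\oplus$ alone, and all messages of a round travel the same distance
  upwards, without wrap-around. The distances, their order and the
  program of each individual processor are arbitrary.

  For $2\leq c<q$, the class contains an algorithm with $q$ rounds and
  at most $q+c-2$ applications per processor if and only if
  $p\leq 2^q-2^{q-c}+2$. The lower bound holds even for the maximum
  operator. For $\frac{3}{4}2^q+2<p\leq 2^q$, the optimum for $q$
  rounds in the class is therefore exactly
  $2q-2-\floor{\log_2(2^q-p+2)}$ applications, and the better of
  Tr\"aff's two algorithms attains it. Within the class, this also
  settles his question whether $\ceil{\log_2(p-1)}$ rounds and
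  applications suffice.

  A second bound allows any one-ported communication pattern and
  concerns the invariant that the two algorithms maintain. With $q$
  rounds and $q+c-2$ applications, $c\geq 2$, sums that omit the
  processor's own input have on average at most
  $2^q-2^q/(2^c+q+1)$ distinct terms. Tr\"aff's first algorithm, run
  on a ring, reaches $2^q-2^q/2^c$ for $c\leq q$.
\end{abstract}

\section{Introduction}

Let processors $r=0,1,\ldots,p-1$ hold input vectors $V_r$, and let
$\oplus$ be an associative, binary operator on such vectors. The two
scan operations of MPI~\cite{MPI} leave the following result $W_r$ at
processor $r$:
\begin{itemize}
\item Inclusive scan: $W_r=V_0\oplus\cdots\oplus V_r$ for $0\leq r<p$.
\item Exclusive scan: $W_r=V_0\oplus\cdots\oplus V_{r-1}$ for $0<r<p$.
\end{itemize}
If a processor can send one vector and receive one vector per round,
both operations need $q=\ceil{\log_2 p}$ rounds, because $V_0$ has to
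reach every processor. For the inclusive scan, the classical doubling
algorithm~\cite{HillisSteele,KoggeStone,KRS} takes $q$ rounds and at
most $q$ applications of $\oplus$ per processor.

In the exclusive scan, a processor has to pass its input on to others
while keeping it out of its own result. If $\oplus$ has no inverse,
this calls for two different partial sums.
Tr\"aff~\cite{Traff26}, improving on his earlier note~\cite{Traff25},
gave two $q$-round algorithms that limit the extra work. The numbers
of applications per processor are at most
\begin{align*}
  &q+q'-2,\quad q'=q-\floor{\log_2(2^q-p+1)},
  &&\text{for the \emph{best-doubling} algorithm,}\\
  &q+\popcount(p-1)-2-\isevn(p)
  &&\text{for the \emph{roughly halving} algorithm.}
\end{align*}
Here $\popcount$ counts the ones in the binary representation, and
$\isevn(p)$ is $1$ for even $p$ and $0$ otherwise. Both counts come
close to $2q$ as $p$ approaches $2^q$. He asks whether
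$\ceil{\log_2(p-1)}$ rounds and equally many applications are
enough. Neither paper bounds the number of applications from below.

Lower bounds for prefix computation have mostly been proved for
circuits. They include the depth-size trade-off of Snir~\cite{Snir},
the bounds for minimum depth of Fich~\cite{Fich} and
Sergeev~\cite{Sergeev}, and those for bounded width and fan-out of
Carlson and Sugla~\cite{CarlsonSugla}. A circuit does not tie an
output to the place of an input, so these results do not distinguish
the two scans. Closer to our setting, Bkakria et al.~\cite{Bkakria}
study scans on $2^q$ slots that communicate by cyclic rotations. They
note that the distance travelled by an input is a subset sum of the
rotation offsets, and deduce the least number of rotations and the
structure of optimal offsets. We start from the same observation, but
bound the local computation.

The algorithms of~\cite{Traff26} have \emph{uniform skips}: in round
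$k$, processor $r$ can send only to processor $r+s_k$, and only if
$r+s_k<p$, where $s_k>0$ does not depend on $r$. We show that for
$2\leq c<q$, an exclusive scan with uniform skips, $q$ rounds and at
most $q+c-2$ applications per processor exists if and only if
\begin{displaymath}
  p\leq 2^q-2^{q-c}+2 .
\end{displaymath}
Sufficiency follows from Tr\"aff's constructions, and our contribution
is necessity. It holds for any skips in any order, lets each processor
run its own data-independent program, and remains true when $\oplus$
is commutative and idempotent. For every $p$ with
$\frac34 2^q+2<p\leq 2^q$, one of his two algorithms is thus exactly
optimal in this class. It is best-doubling, unless $2^q-p+2$ is a
power of two, and in that case it is roughly halving. The case $c=2$
answers his question for the class.

The proof depends on the communication pattern, and the result is not
a bound for scans that send downwards or wrap around. Secondly, we
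therefore allow arbitrary patterns and consider the task that the two
algorithms solve along the way, which is to give every processor a
long sum without its own input. For this task, we show that no pattern
saves more than one application over best-doubling once
$2^{q'-2}\geq q+1$.

\section{Exclusive Scans with Uniform Skips}
\label{sec:model}

Rounds are numbered $1,\ldots,q$. In each round, a processor may send
one vector and receive one vector. Before, between and after the
rounds, it may copy vectors and apply $\oplus$ to any two vectors it
has held so far. Its program may depend on $p$ and on its rank, but
not on the data. These assumptions hold throughout the paper. The
\emph{load} of an algorithm is the largest number of applications by
any one processor.

Every vector is then a formal sum of inputs, and we say that it
\emph{contains} $V_u$ if $V_u$ is one of the terms. The only property
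of an exclusive scan that our lower bound uses is that
\begin{equation}
  \label{eq:correct}
  W_r\text{ contains }V_u\quad\text{if and only if}\quad u<r .
\end{equation}
This is necessary already when $\oplus$ is the maximum on $\{0,1\}$,
or integer addition, as one sees by setting $V_u=1$ and all other
inputs to $0$.

We first recall the construction of~\cite{Traff26} in the form we
need. Suppose that every processor holds the sum of its $n$
predecessors,
\begin{equation}
  \label{eq:window}
  W_r=\bigoplus_{u=\max(0,r-n)}^{r-1}V_u ,
\end{equation}
starting from $n=0$ and empty sums. In an \emph{inclusive} round, the
processors send $W_r\oplus V_r$ with skip $n+1$. In an
\emph{exclusive} round, they send $W_r$ with skip $n$. In either case,
adding the received vector on the left restores~\eqref{eq:window} with
$n$ increased by the skip. Best-doubling consists of $q'$ inclusive
rounds followed by $q-q'$ exclusive rounds. Tr\"aff also observes, for
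the roughly halving algorithm, that a last inclusive round costs
nothing extra if no processor both sends and receives in
it. Algorithm~\ref{alg:exscan} puts these two facts together.

\begin{algorithm}
  \caption{Exclusive scan for processor $r$ with input $V$ and result
    $W$, after~\cite{Traff26}, for $2\leq c<q$ and
    $p\leq 2^q-2^{q-c}+2$. A message is omitted if it is empty or if
    the partner does not exist. A sum with an empty operand needs no
    application of $\oplus$.}
  \label{alg:exscan}
  \begin{algorithmic}
    \Procedure{ExScan}{$V,W,\oplus$}
    \State $n\gets 0$, $W\gets$ empty
    \For{$k=1,\ldots,q$}
    \If{$k\leq c$ or $k=q$} \Comment Inclusive round
    \State $s\gets n+1$
    \State $X\gets W\oplus V$, only if $r+s<p$
    \Else \Comment Exclusive round
    \State $s\gets n$, $X\gets W$
    \EndIf
    \State $\textsf{Send}(X,r+s)\parallel\textsf{Recv}(Z,r-s)$
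    \State $W\gets Z\oplus W$, only if $Z$ was received
    \State $n\gets n+s$
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{proposition}
  \label{prop:upper}
  Let $2\leq c<q$ and $p\leq 2^q-2^{q-c}+2$. For every associative
  operator, Algorithm~\ref{alg:exscan} computes the exclusive scan
  with uniform skips in $q$ rounds and with load at most $q+c-2$.
\end{proposition}

\begin{proof}
  We have $n=2^c-1$ after round $c$ and $n=2^{q-1}-2^{q-1-c}$ after
  round $q-1$. The last skip is therefore at least $p/2$, and at the
  end $n=2^q-2^{q-c}+1\geq p-1$, so that~\eqref{eq:window} is the
  required result. Round $1$ needs no application, rounds $2,\ldots,c$
  need at most two each, and the exclusive rounds need at most one
  each. In round $q$ no processor both sends and receives, so one
  application suffices. This adds up to $2(c-1)+(q-c)=q+c-2$.
\end{proof}

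\section{A Matching Lower Bound}
\label{sec:lower}

The lower bound comes from looking at a single, suitably chosen
processor. If this processor applies $\oplus$ only few times, it fails
to serve a large and regularly structured family of routes. Each of
these routes needs a substitute of the same length. The skips then
have so many coinciding subset sums that they cannot span $p$
processors.

We describe the work of a processor by its \emph{circuit}, which has
one binary gate for each application of $\oplus$. The inputs of the
circuit are the processor's own vector $x_0$ and the vectors $x_k$
received in rounds $k=1,\ldots,q$. Its outputs are the vectors $y_k$
sent in rounds $k=1,\ldots,q$ and the result $y_{q+1}$. Each output is
an input, a gate, or empty. The \emph{support} of a node is the set of
indices $i$ for which there is a path from $x_i$ to the node, and
$Y_k$ denotes the support of $y_k$. Then
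\begin{equation}
  \label{eq:circuit}
  Y_k\subseteq\{0,\ldots,k-1\}\quad\text{for all $k$},\qquad
  0\notin Y_{q+1} .
\end{equation}
A node whose support has $j$ elements is computed by at least $j-1$
gates.

A \emph{route} is a set $K$ of rounds, to be thought of as the rounds
in which some input is sent on. Its \emph{links} are the pairs $(i,k)$
of consecutive elements $i<k$ of $\{0\}\cup K\cup\{q+1\}$. The circuit
\emph{blocks} $K$ if $i\notin Y_k$ for some link $(i,k)$ of $K$. A
\emph{cube} is the family of all routes that contain certain
\emph{required} rounds and avoid certain other, \emph{forbidden}
rounds. Its \emph{order} is the number of required and forbidden
rounds together, and is taken to be at least $1$. A cube is blocked if
all its routes are blocked. None of these notions refers to the
communication pattern.

\begin{proposition}
  \label{prop:cube}
  Let $c\geq 2$ and $q\geq 1$. A circuit for $q$ rounds that
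  satisfies~\eqref{eq:circuit} and has at most $q+c-2$ gates blocks a
  cube of order at most $c$.
\end{proposition}

\begin{proof}
  Assume that it does not. Then the following hold for
  $1\leq k\leq q+1$.
  \begin{itemize}
  \item[(a)] $k-1\in Y_k$. Otherwise, the cube that requires
    $\{k-1,k\}\cap\{1,\ldots,q\}$ is blocked.
  \item[(b)] If $0\notin Y_k$, then $|Y_k|\geq c$. Otherwise, the cube
    that forbids $Y_k$, and requires $k$ if $k\leq q$, is blocked and
    has order at most $c$.
  \end{itemize}
  Call the largest element of the support of a node its
  \emph{level}. By (a) and (b), each $y_k$ with $k\geq 2$ has
  $|Y_k|\geq 2$ and is a gate of level $k-1$. These $q$ gates are
  distinct. We call the remaining gates \emph{extra}. There are at
  most $c-2$ of them.

  Let $g$ be the first index with $0\notin Y_g$. It exists
  by~\eqref{eq:circuit}, and $g\geq 3$ by (b). The subcircuit that
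  computes $y_g$ includes no $y_k$ with $k<g$, because these have $0$
  in their support, and no $y_k$ with $k>g$, because these have a
  higher level. It therefore includes at least $|Y_g|-2\geq c-2$ extra
  gates. Hence $|Y_g|=c$, and all extra gates lie in this subcircuit.
  Each of them has level at most $g-1$ and is computed by extra gates
  only, so its support has at most $c-1$ elements and does not include
  $0$.

  For $k>g$, it follows that $y_k$ is the only gate of level $k-1$.
  Its operands are thus $x_{k-1}$ and a node $z_k$ of level at most
  $k-2$. Let $m$ be the largest $k>g$ with $z_k\neq y_{k-1}$, and let
  $m=g$ if there is none. For all $k\geq m$ we then have
  $Y_k\cap\{0,\ldots,m-1\}=Y_m$. Every route has one link $(i,k)$ with
  $i<m\leq k$, and it is blocked if $i\notin Y_m$.

  Suppose that $m>g$ and $m-2\notin Y_m$. Then the cube that requires
  $m-2$ and forbids $m-1$ is blocked, a contradiction. In all other
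  cases, $0\notin Y_m$ and $|Y_m|\leq c$. For $m=g$ we have shown
  this. For $m>g$ and $m-2\in Y_m$, the node $z_m$ has level $m-2$ and
  is not $y_{m-1}$, so it is $x_{m-2}$ or an extra gate. Its support
  has at most $c-1$ elements and does not include $0$, and $Y_m$ adds
  only $m-1$. The cube that forbids $Y_m$ is now blocked and has order
  at most $c$, which is again a contradiction.
\end{proof}

Now let $s_1,\ldots,s_q$ be positive skips, and let
$\sigma(K)=\sum_{k\in K}s_k$ be the \emph{length} of route $K$. We
will see that a short, nonempty, blocked route must share its length
with another route. That other route might belong to the same cube,
since it can pass through different processors with different
programs. The next proposition shows that this gains nothing, because
a coincidence of lengths inside a cube recurs in every parallel cube.

\begin{proposition}
  \label{prop:count}
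  Let $R$ be a set of $h$ rounds whose subsets have exactly the
  lengths $0,1,\ldots,S$, and let $0\leq n\leq S$. Let $\mathcal{C}$
  be a cube of subsets of $R$ of order at most $c$, and put
  $T=2^h-2^{h-c}$. Assume that every $K\in\mathcal{C}$ with
  $1\leq\sigma(K)\leq n$ has the same length as some other subset of
  $R$.
  \begin{itemize}
  \item[(i)] If $\mathcal{C}$ forbids some round, then $S+n\leq 2T$.
  \item[(ii)] If $\mathcal{C}$ forbids no round, then $n+1\leq T$.
  \end{itemize}
\end{proposition}

\begin{proof}
  Let $e$ be the order of $\mathcal{C}$, and let its $2^{h-e}$ routes
  have $2^{h-e}-z$ distinct lengths. At most $z$ lengths occur more
  than once in $\mathcal{C}$. Let $B$ consist of these and of the
  lengths of all subsets of $R$ outside $\mathcal{C}$. The latter
  subsets form $2^e-1$ cubes, each of whose sets of lengths is a
  translate of that of $\mathcal{C}$. Therefore
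  \begin{equation}
    \label{eq:count}
    |B|\leq(2^e-1)(2^{h-e}-z)+z\leq 2^h-2^{h-e}\leq T .
  \end{equation}
  By assumption, $B$ includes $1,\ldots,n$. In case (ii), the empty
  route is outside $\mathcal{C}$, so $B$ also includes $0$, and the
  claim follows.

  In case (i), let $j$ be a forbidden round. If $n<d\leq S$ and
  $d\notin B$, then $d=\sigma(K)$ for some $K\in\mathcal{C}$. The
  route $K\cup\{j\}$ is outside $\mathcal{C}$, so $d+s_j\in B$ and
  $n<d+s_j\leq S$. Thus at least half of the numbers $n+1,\ldots,S$
  are in $B$, which gives $n+(S-n)/2\leq T$.
\end{proof}

Long routes cannot be laid through a given processor without leaving
the range of ranks. We dispose of them by removing the rounds with the
largest skips, using the standard device of gate elimination. To
\emph{restrict} a circuit to a set $R$ of rounds, we drop $y_k$ and
make $x_k$ empty for all rounds $k\notin R$, and then repeatedly
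replace a gate with an empty operand by its other operand. Up to the
numbering of the rounds, the result is a circuit for $|R|$ rounds that
satisfies~\eqref{eq:circuit}. Its outputs have the supports
$Y_k\cap(R\cup\{0\})$, so it blocks the same subsets of $R$ as the
original circuit.

\begin{proposition}
  \label{prop:lower}
  Let $2\leq c<q$. If an algorithm with uniform skips, $q$ rounds and
  load at most $q+c-2$ satisfies~\eqref{eq:correct}, then
  $p\leq 2^q-2^{q-c}+2$.
\end{proposition}

\begin{proof}
  We may assume that $p>\frac34 2^q$. For $0\leq u<v<p$, tracing one
  occurrence of $V_u$ in $W_v$ back to its origin gives a route $K$
  that \emph{carries} $V_u$ to $v$. By this we mean that
  $\sigma(K)=v-u$ and that, for each link $(i,k)$ of $K$, the circuit
  of processor $u+\sigma(K\cap\{1,\ldots,i\})$ has $i\in Y_k$. In
  particular, each of $1,\ldots,p-1$ is the length of a route.

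  \emph{The skips.} Sort the rounds by their skips
  $t_1\leq\cdots\leq t_q$. Let $R_h$ be the first $h$ rounds in this
  order, and let $S_h=\sigma(R_h)$. We have $t_{h+1}\leq S_h+1$ for
  $0\leq h<q$. Indeed, at the first violation we would have
  $S_h+1\leq 2^h<p$, and $S_h+1$ would not be the length of any
  route. By induction, the subsets of $R_h$ have exactly the lengths
  $0,\ldots,S_h$, and $S_h\leq 2^h-1$. This is Brown's criterion for
  complete sequences~\cite{Brown}. Put
  \begin{displaymath}
    n_h=t_{h+1}-1\quad\text{for }h\leq q-2,\qquad
    n_{q-1}=p-2-S_{q-1} .
  \end{displaymath}
  Since $S_{q-1}+1\leq 2^{q-1}\leq p-1\leq S_q$, we have
  $0\leq n_h<t_{h+1}$, and hence $n_h\leq S_h$, for all $h<q$.

  \emph{The processor.} Let $\ell$ be the round outside $R_{q-1}$.
  Take a route that carries $V_0$ to processor $S_{q-1}+1$. It is too
  long to lie within $R_{q-1}$, so it uses round $\ell$. Let $r$ be
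  the processor on this route that receives in round $\ell$. From now
  on, we consider only the circuit of $r$. By the choice of $r$, some
  $Y_k$ includes $\ell$, and $t_q\leq r\leq S_{q-1}+1$. It follows
  that
  \begin{equation}
    \label{eq:range}
    0\leq r-n_h\quad\text{and}\quad r+n_h\leq p-1
    \qquad\text{for all }h<q .
  \end{equation}
  The first inequality holds because $n_h<t_q$. The second holds by
  definition for $h=q-1$, and for $h\leq q-2$ because
  $r+n_h\leq 2^{q-1}+2^{q-2}-1$.

  Let $K\subseteq R_h$ be blocked at the link $(i,k)$, and let
  $1\leq\sigma(K)\leq n_h$. Put $u=r-\sigma(K\cap\{1,\ldots,i\})$ and
  $v=u+\sigma(K)$. By~\eqref{eq:range}, $0\leq u<v<p$, so some route
  $K'$ carries $V_u$ to $v$. It differs from $K$, because $K$ would
  need $i\in Y_k$ at processor $r$. It lies within $R_h$, because
  $\sigma(K')=\sigma(K)<t_{h+1}$. Consequently, for $c\leq h<q$,
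  Proposition~\ref{prop:count} applies to every blocked cube of
  subsets of $R_h$ of order at most $c$, with $S=S_h$, $n=n_h$ and
  $T=T_h=2^h-2^{h-c}$. Call $h$ \emph{good} if there is such a cube
  that forbids some round. Part (i) gives
  \begin{equation}
    \label{eq:goal}
    S_h+n_h\leq 2T_h
  \end{equation}
  for every good $h$.

  \emph{The induction.} We claim that~\eqref{eq:goal} also holds for
  every $h$, $c\leq h<q$, for which the restriction to $R_h$ has at
  most $h+c-2$ gates. For $h=c$, it follows from
  $n_c\leq S_c\leq 2^c-1=T_c$. Let $h>c$, and assume that $h$ is not
  good. Proposition~\ref{prop:cube}, applied to the restriction, gives
  a blocked cube of order at most $c$. This cube forbids no round, so
  part (ii) gives $n_h+1\leq T_h$.

  Let $j$ be the round in $R_h\setminus R_{h-1}$. We show that $x_j$
  is an operand of a gate in the restriction to $R_h$. If no output of
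  the restriction has $j$ in its support, then a cube that requires
  $j$ and forbids one other round is blocked. If some output $y_k$ is
  $x_j$ itself, then the cube that forbids $j$, and requires $k$
  unless $y_k$ is the result, is blocked. In both cases $h$ would be
  good. So $x_j$ is an operand, and the restriction to $R_{h-1}$ has
  at most $(h-1)+c-2$ gates. By induction,
  \begin{displaymath}
    S_h=S_{h-1}+n_{h-1}+1\leq 2T_{h-1}+1=T_h+1 .
  \end{displaymath}
  Together with $n_h+1\leq T_h$, this proves~\eqref{eq:goal}.

  \emph{The largest skip.} If $x_\ell$ is an operand of a gate in the
  circuit of $r$, the restriction to $R_{q-1}$ has at most $(q-1)+c-2$
  gates, and the claim applies to $h=q-1$. Otherwise, since some $Y_k$
  includes $\ell$, this output $y_k$ is $x_\ell$ itself and becomes
  empty in the restriction. Then all subsets of $R_{q-1}$ that contain
  $k$ are blocked, or all subsets if $k=q+1$. As $q-1\geq c\geq 2$,
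  this makes $q-1$ good. In either case,
  \begin{displaymath}
    p-2=S_{q-1}+n_{q-1}\leq 2T_{q-1}=2^q-2^{q-c} . \qedhere
  \end{displaymath}
\end{proof}

Solving for $c$ gives the optimal load for the smallest possible
number of rounds.

\begin{corollary}
  \label{cor:exact}
  Let $\frac34 2^q+2<p\leq 2^q$. The least load of an exclusive scan
  with uniform skips and $q$ rounds is
  \begin{displaymath}
    2q-2-\floor{\log_2(2^q-p+2)} ,
  \end{displaymath}
  whether the algorithm has to work for all associative operators or
  only for the maximum. The roughly halving algorithm attains this
  load if $2^q-p+2$ is a power of two, and the best-doubling algorithm
  attains it otherwise.
\end{corollary}

\begin{proof}
  The least $c$ with $p\leq 2^q-2^{q-c}+2$ is
  $c=q-\floor{\log_2(2^q-p+2)}$, and $3\leq c<q$.
  Proposition~\ref{prop:upper} gives load $q+c-2$, and
  Proposition~\ref{prop:lower} with $c-1$ excludes any smaller
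  load. If $2^q-p+2$ is not a power of two, then $c=q'$. If it is,
  then $p$ is even and $p-1=2^q-2^{q-c}+1$ has $c+1$ ones, so that
  $q+\popcount(p-1)-2-\isevn(p)=q+c-2$.
\end{proof}

Taking $c=2$ in Propositions~\ref{prop:upper} and~\ref{prop:lower}
answers the question of~\cite{Traff25,Traff26} for uniform skips.

\begin{corollary}
  \label{cor:question}
  Let $p\geq 6$ and $k=\ceil{\log_2(p-1)}$. An exclusive scan for all
  associative operators with uniform skips, $k$ rounds and load at
  most $k$ exists if and only if $p\leq\frac34 2^k+2$.
\end{corollary}

\begin{table}
  \caption{The upper bounds on the load proved in~\cite{Traff26} and
    the optimum for uniform skips from Corollary~\ref{cor:exact}, for
    $q=\ceil{\log_2 p}$ rounds. The inclusive scan has load at most
    $q$.}
  \label{tab:loads}
  \begin{center}
    \begin{tabular}{rr|rr|r}
      $p$ & $q$ & Best-doubling & Roughly halving & Optimum \\
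      \toprule
      27 & 5 & 6 & 6 & 6 \\
      28 & 5 & 6 & 6 & 6 \\
      29 & 5 & 6 & 6 & 6 \\
      30 & 5 & 7 & 6 & 6 \\
      31 & 5 & 7 & 7 & 7 \\
      32 & 5 & 8 & 7 & 7 \\
      \midrule
      1539 & 11 & 12 & 12 & 12 \\
      1792 & 11 & 12 & 18 & 12 \\
      1794 & 11 & 13 & 12 & 12 \\
      2000 & 11 & 15 & 17 & 15 \\
      2048 & 11 & 20 & 19 & 19 \\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

Some values are shown in Table~\ref{tab:loads}. For $p=31$ and $p=32$,
Table~1 of~\cite{Traff26} lists six applications for best-doubling,
which is below our bound. These entries are one too small: in both
cases, processor $16$ combines five received vectors with four
applications, and forms $W\oplus V$ for each of the skips $2$, $4$ and
$8$.

The condition $c\geq 2$ cannot be dropped from
Proposition~\ref{prop:lower}. For $q\geq 5$, two inclusive and $q-4$
exclusive rounds establish~\eqref{eq:window} with $n=3\cdot 2^{q-4}$
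and load $q-2$. Two more rounds with skip $n$ then complete first the
processors $n+1,\ldots,2n$ and next the processors $2n+1,\ldots,3n$,
each with one application. This gives load $q-1$ for
$p=3n+1>2^{q-1}+2$.

\section{Another Lower Bound}
\label{sec:general}

With ranks taken modulo $p$, the rounds of Section~\ref{sec:model}
give every processor the sum of its $n$ cyclic predecessors. With $c$
inclusive and $q-c$ exclusive rounds, we get $n=2^q-2^{q-c}$ at load
$q+c-2$, and for $p>n$ no result contains the processor's own
input. The case $n=p-1$ is the \emph{exclusive all-reduce}, in which
processor $r$ obtains the sum of all $V_u$ with $u\neq r$ under a
commutative operator. Partial sums without the own input underlie the
round-optimal all-reduce algorithms~\cite{BKS,Traff24} from which the
roughly halving algorithm was derived.

We now show that other communication patterns can do little better.
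Any processor may send to any other, as long as each sends and
receives at most one vector per round. In place of subset sums, we use
a conservation argument. A term received in round $i$ can reach at
most $2^{q-i}$ results, and every link that a circuit fails to provide
forfeits a fixed share of these.

\begin{proposition}
  \label{prop:general}
  Let $c\geq 2$. Consider an algorithm with any one-ported
  communication pattern, $q\geq 1$ rounds and load at most $q+c-2$, in
  which no result $W_r$ contains $V_r$. The average number $n$ of
  distinct inputs in a result satisfies
  \begin{displaymath}
    n\leq 2^q-\frac{2^q}{2^c+q+1} .
  \end{displaymath}
\end{proposition}

\begin{proof}
  Put $\varepsilon=1-n/2^q$, and let a bar denote the average over all
  processors. For each processor, define $a_0=1$ and
  $b_k=\sum_{i\in Y_k}a_i$ for $1\leq k\leq q+1$. Here $a_i$, for
  $i\geq 1$, is the number $b_i$ of the processor from which it
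  receives in round $i$, or $0$ if there is none. By induction, $x_i$
  contains at most $a_i$ distinct inputs, $y_k$ contains at most
  $b_k$, and $a_i\leq\mu_i$, where $\mu_0=1$ and $\mu_i=2^{i-1}$ for
  $i\geq 1$. Moreover, $\bar a_k=\bar b_k$ for $1\leq k\leq q$, and
  $\bar b_{q+1}\geq n$.

  Let $w_k=2^{-k}$ for $0\leq k\leq q$ and $w_{q+1}=2^{-q}$, so that
  $w_i=\sum_{k>i}w_k$ for $i\leq q$. Call a pair $(i,k)$ with
  $0\leq i<k\leq q+1$ \emph{missing} at a processor if $i\notin Y_k$
  there, and define the \emph{loss} of the processor as
  \begin{displaymath}
    L=\sum_{(i,k)\text{ missing}}a_iw_k
    =\sum_{i=0}^{q}w_ia_i-\sum_{k=1}^{q+1}w_kb_k .
  \end{displaymath}
  In the average, the terms for the messages cancel, which leaves
  \begin{equation}
    \label{eq:loss}
    \bar L=1-2^{-q}\bar b_{q+1}\leq\varepsilon .
  \end{equation}

  A uniformly random route has the link $(i,k)$ with probability
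  $\mu_iw_k$. By Proposition~\ref{prop:cube}, every processor blocks
  such a route with probability at least $2^{-c}$. The sum of
  $\mu_iw_k$ over its missing pairs is therefore at least $2^{-c}$.
  With $\delta_i=1-a_i/\mu_i$, so that $\delta_0=0$ and
  $0\leq\delta_i\leq 1$, we get
  \begin{equation}
    \label{eq:local}
    L\geq 2^{-c}\Bigl(1-\max_i\delta_i\Bigr)
    \geq 2^{-c}\Bigl(1-\sum_{i=1}^{q}\delta_i\Bigr) .
  \end{equation}

  It remains to bound the averages $\bar\delta_k$. Let
  $f_k=2^{-k}\sum_{i\leq k}\bar a_i$ for $0\leq k\leq q$. Since
  $\bar b_k\leq\sum_{i<k}\bar a_i$ for $1\leq k\leq q+1$, we have
  $1=f_0\geq f_1\geq\cdots\geq f_q\geq 1-\varepsilon$. From
  $\bar a_k=2^kf_k-2^{k-1}f_{k-1}$ it follows that
  \begin{displaymath}
    \sum_{k=1}^{q}\bar\delta_k
    =\sum_{k=1}^{q}\bigl((1-f_k)+(f_{k-1}-f_k)\bigr)
    \leq(q+1)\varepsilon .
  \end{displaymath}
  Averaging~\eqref{eq:local} and using~\eqref{eq:loss} gives
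  $\varepsilon\geq 2^{-c}(1-(q+1)\varepsilon)$, that is,
  $\varepsilon\geq 1/(2^c+q+1)$.
\end{proof}

\begin{corollary}
  \label{cor:allreduce}
  Let $q=\ceil{\log_2 p}$ and $q'=q-\floor{\log_2(2^q-p+1)}$, and
  assume that $2^{q'-2}\geq q+1$. Over all one-ported communication
  patterns, the least load of a $q$-round exclusive all-reduce for the
  maximum operator is $q+q'-3$ or $q+q'-2$. It is $q+q'-2$ if
  \begin{displaymath}
    \frac{2^q}{2^q-p+1}>2^{q'-1}+q+1 ,
  \end{displaymath}
  and in particular if $2^q-p+1$ is a power of two.
\end{corollary}

\begin{proof}
  For the upper bound, run $q'$ inclusive and $q-q'$ exclusive rounds
  modulo $p$. We have $n\leq 2^{q-1}-1<p-1$ before the last round, and
  would have $n=2^q-2^{q-q'}\geq p-1$ after it. Shorten the last skip
  so that $n=p-1$. The resulting overlap does not affect a maximum.

  For the lower bounds, let $\rho=2^q/(2^q-p+1)$, so that
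  $2^{q'-1}<\rho\leq 2^{q'}$. The assumption implies $q'\geq 4$. By
  Proposition~\ref{prop:general} with $n=p-1$, load at most $q+c-2$
  with $c\geq 2$ requires $\rho\leq 2^c+q+1$. This fails for $c=q'-2$,
  and under the displayed condition it fails for $c=q'-1$. If
  $2^q-p+1$ is a power of two, then $\rho=2^{q'}$ and the condition
  holds.
\end{proof}

If the skips are uniform modulo $p$, the gap of one application
disappears. Given load at most $q+c-2$ with $c\geq 2$, take any
processor and a cube of order at most $c$ that it blocks. On a ring,
every route can be laid through this processor. As in the proof of
Proposition~\ref{prop:lower}, each route of the cube with nonzero
length modulo $p$ then shares this length with another route. The
count~\eqref{eq:count} is valid for lengths modulo $p$, and $B$ now
includes all nonzero residues. Hence $p-1\leq 2^q-2^{q-c}$, which
means $c\geq q'$. For these patterns, the least load of the exclusive
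all-reduce for the maximum in $q=\ceil{\log_2 p}$ rounds is thus
$q+q'-2$ whenever $q'\geq 3$.

\section{Summary}

We proved two lower bounds for data-independent algorithms that send
single vectors and compute only with $\oplus$. Both rest on the fact
that a processor which keeps its own input out of its result, and uses
at most $q+c-2$ applications, $c\geq 2$, blocks a cube of routes of
order at most $c$. With uniform upward skips and $2\leq c<q$, this
limits a $q$-round exclusive scan to $2^q-2^{q-c}+2$ processors, and
the limit is attained. For $\frac34 2^q+2<p\leq 2^q$, the better of
the two algorithms of~\cite{Traff26} therefore cannot be improved
within its class by even one application. With arbitrary one-ported
patterns, the same trade-off governs the exclusive all-reduce for the
maximum, to within one application, provided that $2^{q'-2}\geq q+1$.

We have not determined the least load with uniform skips for
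$p\leq\frac34 2^q+2$, where it is at most $q$ and can be smaller. We
also do not know how far the term $q+1$ in
Proposition~\ref{prop:general} can be reduced.

\end{document}
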